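# Routing in Rounds Is Hard Even When One or Two Rounds Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the routing-in-rounds problem of Flier, Mihalák, Schöbel, Widmayer and Zych, each of $k$ trains picks one of at most $p$ given paths in a plane graph, and the chosen paths are split into as few rounds of vertex disjoint paths as possible. We prove lower bounds for instances with a very small optimum. For every constant $c\ge3$, it is NP-hard to distinguish one round from at least $c$ rounds, with $p=3(c-1)$. If all terminals lie on the outer face, the same holds for two rounds versus $c$, with $p=4(c-1)$. Under the Exponential Time Hypothesis, no quasi-polynomial algorithm schedules all one-round instances in $o(\log k/\log\log k)$ rounds, and this bound is tight. For sorted terminals and $p\ge3$, algorithms that are fixed-parameter tractable in the number of rounds cannot improve the known ratio $p$ to $\lceil p/2\rceil-\varepsilon$, unless FPT = W[2].

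**Keywords and phrases** hardness of approximation, disjoint paths, planar graphs, parameterized complexity, railways

## 1 Introduction

We study routing in rounds on instances that admit a very short schedule. The problem was introduced by Flier et al. [3] as a model of dispatching in a railway station. Every train has a short list of admissible paths, and trains whose paths share a vertex must run in different rounds. A dispatcher usually starts from a timetable that almost works, so one expects a small number of rounds to be enough.

The known super-constant lower bounds say nothing about such instances. They come from set cover, which is easy when the optimum is constant. One might therefore hope that trains which fit into a single round can always be scheduled efficiently in three rounds, or in ten. We rule this out unless P = NP. Under the Exponential Time Hypothesis, we also determine how many rounds quasi-polynomial algorithms need for these instances.

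### 1.1 Related Work

Flier et al. [3] (see also [4]) prove that deciding whether one round suffices is NP-complete for $p\ge3$. This is a gap of one round versus two, and we know of no larger published gap for one-round instances.

For terminals that can be separated on the outer face, they give a $p$-approximation. They also give an approximation-preserving reduction from set cover with at most $p$ sets per element. Through it, the problem inherits logarithmic hardness for unbounded $p$ [2], and hardness $p-\varepsilon$ from hypergraph vertex cover. The latter follows for $p\ge4$ from [8]. For all $p\ge 2$ it follows from [10] and the Unique Games Conjecture, a proof of which appears in [13]. These reductions need a large optimum, since a cover of size $r$ can be found by trying $p^r$ branches.

Two algorithms limit what lower bounds can achieve. Keil et al. [9] compute maximum independent sets in outerstring graphs with a given representation in polynomial time. As the paths of a train meet at its terminals, this decides whether one round suffices when all terminals are on the outer face. For arbitrary terminals, Pilipczuk, van Leeuwen and Wiese [14] give a quasi-polynomial approximation scheme for the number of trains that fit into one round. Thus a constant gap for the maximization problem, the usual starting point for such lower bounds, is not to be expected.

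The closest result in spirit is due to Chuzhoy and Naor [1]. Using nested instances and PCPs, they prove a gap of one machine versus $\Omega(\log\log n)$ for jobs with alternative intervals. Their alternatives need not be joined to common terminals in the plane. Our substitution step combines two familiar ideas: graph composition, used for coloring gaps in [5], and products of covering constraints, used for instance in [12]. What we add is a planar realization, and a balancing step that keeps $p$ linear in the gap.

### 1.2 Problem Definition

An instance $I$ consists of a plane graph, $k$ terminal pairs $\{s_i,t_i\}$ called *trains*, and an explicit list of at most $p$ $s_i$-$t_i$-paths for each train. A *schedule* chooses one path per train and partitions the chosen paths into *rounds* of pairwise vertex disjoint paths. We write $\mathrm{opt}(I)$ for the least number of rounds and $|I|$ for the encoding length.

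Following [3], we distinguish four variants.

- **R-VDP-Any:** the terminals are unrestricted.
- **R-VDP-Out:** all terminals lie on the outer face.
- **R-VDP-Sep:** they appear there in the order $s_1,\dots,s_k,t_{\pi(1)},\dots,t_{\pi(k)}$ for a permutation $\pi$.
- **R-VDP-Sort:** they appear there in the order $s_1,\dots,s_k,t_k,\dots,t_1$.

All algorithms are deterministic, and *quasi-polynomial* means time $2^{(\log|I|)^{O(1)}}$. The Exponential Time Hypothesis (ETH) [7] implies that 3SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

A *planar formula* is a CNF formula with at most three literals per clause whose variable-clause incidence graph is planar. Lichtenstein [11] reduces 3SAT to satisfiability of planar formulas in polynomial time.

### 1.3 Overview of the paper

Section 2 develops the geometric tools. Section 3 treats arbitrary terminals, Section 4 terminals on the outer face, and Section 5 sorted terminals. Table 1 lists the results. The bounds in terms of $k$ match for Any. For Out they differ by a factor $\log\log k$, which we leave open.

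| | Hard to distinguish | Rounds achievable | Rounds not achievable |
|---|---|---|---|
| Any, $\mathrm{opt}=1$ | $1$ from $\lfloor p/3\rfloor+1$, for $p\ge3$ (NP-hard) | $O(\log k/\log\log k)$ in quasi-polynomial time | $o(\log k/\log\log k)$ in quasi-polynomial time (ETH) |
| Out, $\mathrm{opt}\le2$ | $2$ from $\lfloor p/4\rfloor+1$, for $p\ge8$ (NP-hard) | $O(\log k/\log\log k)$ in quasi-polynomial time | $o(\log k/(\log\log k)^2)$ in quasi-polynomial time (ETH) |
| Sep and Sort, $\mathrm{opt}\le r$ | $r$ from $(\lceil p/2\rceil-\varepsilon)r$, for $p\ge3$ (W[2]-hard) | $pr$ in polynomial time [3] | $(\lceil p/2\rceil-\varepsilon)r$ in FPT time (unless FPT = W[2]) |

**Table 1** Routing in rounds with a small optimum.

## 2 Diagrams: Tools for amplifying a gap

In this section we work with curves instead of graphs. We encode a formula with a gap of one versus two, and then introduce the two operations that enlarge the gap.

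### 2.1 From curves to instances

A *diagram* is a finite set of trains. Each train has its own point in the plane, its *root*, and a nonempty set of *routes*. A route is a polygonal curve that starts at the root, rises strictly, and meets the $x$-axis. It is colored red or blue and has a positive integer weight.

We use two kinds of diagrams. In a *grounded* diagram all roots lie on the $x$-axis. In a *red* diagram all routes are red. A diagram is *unweighted* if all weights are 1.

Two routes *cross* if one is strictly left of the other at some height and strictly right of it at another height. Crossing routes intersect. Both crossing and disjointness survive small horizontal translations.

A *selection* contains one route of each train. It is *clean* if its routes of equal color are pairwise disjoint. A diagram is

- *solvable* if it has a clean selection;
- *$(a,b)$-blocked* if every selection contains pairwise crossing red routes of total weight at least $a$, or pairwise crossing blue routes of total weight at least $b$.

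Diagrams can be kept small. Given $R$ routes, retain only height 0, the heights of all endpoints, and two witnessing heights for each crossing pair. Renumber these $O(R^2)$ heights by consecutive integers, keeping 0 fixed. At each height, replace the $x$-coordinates by their ranks, and join consecutive points of each route by segments. Crossing routes still cross. Disjoint routes have the same strict order at all common heights, so they stay disjoint.

We normalize in this way after every operation. The small numbers $\varepsilon,\delta$ below can then be taken inverse polynomial, and every operation takes time polynomial in the number of routes.

▶ **Lemma 1.** *An unweighted diagram $D$ can be converted in polynomial time into an instance with the same trains and one path per route, with the following properties.*

1. *If $D$ is solvable, then $\mathrm{opt}$ is at most the number of colors used in $D$.*
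2. *If $D$ is $(c,c)$-blocked, then every choice of paths contains $c$ pairwise intersecting paths.*
3. *If $D$ is grounded, then all terminals lie on the outer face.*

**Proof.** A train with root $z$ gets the terminals $z$ and $z+(\varepsilon,0)$. The path of a route $q$ runs up along $q$, moves $\varepsilon$ to the right, and returns along $q+(\varepsilon,0)$. It is simple because $q$ rises strictly. The plane graph is the union of these curves, with vertices at all segment endpoints and at all points where two segments cross.

For small $\varepsilon$, disjoint routes give disjoint paths, and crossing routes give paths with a common vertex. If $D$ is grounded, the graph lies in the closed upper half-plane and the terminals lie on its boundary. ◀

### 2.2 The basic diagram

▶ **Lemma 2.** *From a planar formula $\phi$ one can compute in polynomial time an unweighted grounded diagram $B$ that is solvable if $\phi$ is satisfiable and $(2,2)$-blocked otherwise. Every train has at most three routes. A train with a blue route has exactly one other route, which is red.*

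**Proof.** We use a standard two-page layout. Embed the incidence graph, and make it connected by adding bridges that will carry no constraint. Fix a spanning tree. The boundary of a thin neighborhood of the tree is a closed curve that crosses each non-tree edge twice. Subdivide these edges at the crossings. Then push the curve inward at one corner of each original vertex until it touches that vertex.

All vertices now lie on the curve. The middle parts of the subdivided edges lie outside it and are called blue. All other edges lie inside and are called red. Number the vertices $1,2,\dots$ along the curve. Edges of equal color do not *interleave*: there are no two such edges $ij$ and $i'j'$ with $i<i'<j<j'$.

Each vertex becomes a train. A variable $x$ has red routes $x$ and $\bar x$. A clause has one red route per literal. A subdivision vertex has one red and one blue route.

For an occurrence of a literal $\ell$ in a clause, let $q_1$ be the route $\ell$ of the clause and $q_2$ the route $\bar\ell$ of the variable. If the corresponding edge is a tree edge, we declare $q_1,q_2$ a *conflict*. Otherwise, let $u_1,u_2$ be its subdivision vertices, with $u_1$ next to the clause. We declare three conflicts: $q_1$ with the red route of $u_1$, the two blue routes with each other, and the red route of $u_2$ with $q_2$. These can all be avoided exactly when $q_1$ and $q_2$ are not both selected. Hence a selection without conflicts exists if and only if $\phi$ is satisfiable.

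It remains to draw the routes, for which we use peaks as in [3]. Train $i$ has root $(i,0)$. Sort the conflicts by nondecreasing distance between their two trains, and reserve the strip $h\le y\le h+1$ for the $h$-th conflict. A route of train $i$ runs up the line $x=i$. It ends at the top of the strip of its last conflict, or at height 1 if it has none. It leaves the line only in the strips of its own conflicts. If the $h$-th conflict joins routes of trains $i<j$, the first makes a peak through $(j-\frac13,h+\frac12)$ and the second a peak through $(j-\frac23,h+\frac12)$. These two routes cross.

The only other way routes of different trains could meet in this strip is that the first peak hits a route of a train $l$ with $i<l<j$. Suppose that route has the same color. As edges of this color do not interleave, all its conflicts are with trains in $[i,j]$. They are therefore shorter and come earlier, so the route ends at height at most $h$ and is not hit.

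Thus equally colored routes of different trains cross if they are in conflict, and are disjoint otherwise. ◀

### 2.3 Relays

A relay moves a route into a new train. Let $o$ be a route of a train $u$ with root $z$ in a grounded diagram. Choose a small $\varepsilon$ and a much smaller $\delta$.

- In $u$, replace $o$ by the *trigger*, a red segment from $z$ to $z+(2\varepsilon,\delta)$.
- Add a train with root $z+(3\varepsilon,0)$ and two routes. One is $o^+=o+(3\varepsilon,0)$, with the color and weight of $o$. The other is the *stub*, a red segment ending at $z+(\varepsilon,\delta)$.

▶ **Lemma 3.** *A relay preserves solvability. If the weights of the trigger and the stub sum to at least $a$, it also preserves being $(a,b)$-blocked.*

**Proof.** The trigger and the stub cross. For small $\delta$, the trigger avoids $o^+$, and the stub avoids the remaining routes of $u$. Both are close to $z$, so they avoid the routes of all other trains.

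In a clean selection that uses $o$, replace $o$ by the trigger and $o^+$. To any other clean selection, add the stub. The result is clean.

Now take a selection of the new diagram. If it contains the trigger and the stub, they are crossing red routes of weight at least $a$. Otherwise it contains $o^+$ or an old route of $u$. It then contains a selection of the old diagram, possibly with $o$ shifted to $o^+$, and the shift preserves crossings with routes of other trains. ◀

We will replace each route of weight $w$ by a diagram with gap $w$. The price for a train depends on the sum of its weights. The next lemma balances the weights so that this sum hardly exceeds the gap.

▶ **Lemma 4.** *Let $a\ge3$. Let $D$ be a grounded diagram with $k$ trains, at most four routes per train, and weights at most $\lceil a/2\rceil$. Relays turn $D$ into a grounded diagram with at most $2ak$ trains such that:*

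1. *every old train keeps its number of routes, and these all have weight 1;*
2. *every new train has two routes, whose weights lie in $\{2,\dots,a-1\}$ and sum to $a+1$.*

*Solvability, being $(a,b)$-blocked, and the weights of blue routes are preserved.*

**Proof.** While an old train has a route of weight $w\ge2$, apply a relay to it with trigger weight $w-1$ and stub weight $a+1-w$. Lemma 3 applies. The new train has weights $w$ and $a+1-w$, which lie in the stated range because $2\le w\le\lceil a/2\rceil$. Each original route causes at most $(a-1)/2$ relays. ◀

### 2.4 Substitution

Let $D$ and $J$ be both grounded or both red. Let $o$ be a route of a train $u$ of $D$, leading from the root $z$ to the endpoint $z^*$. We define a diagram $D[o\leftarrow J]$ of the same kind.

After a horizontal shear, the roots of $J$ have distinct $x$-coordinates. Shrink $J$ by a small factor $\varepsilon$ and move its origin to $z$. Its former $x$-axis is now the horizontal line $L$ through $z$. Delete $u$ and insert the trains of $J$, with the following routes.

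- **Stretched routes.** Let $q$ be a route of $J$ with the color of $o$, meeting $L$ at $z+(d,0)$. Keep the part of $q$ below $L$, continue along $o+(d,0)$, and finish with the part of $q$ above $L$, translated by $z^*-z$. The color and weight are those of $q$.
- **Short routes.** Routes of $J$ of the other color stay as they are. They occur only in the grounded case.
- **Copies.** Let $v$ be a train of $J$ whose root has horizontal offset $d$ from $z$. For each route $o'\ne o$ of $u$, give $v$ a route that goes vertically up to $L$ and then follows $o'+(d,0)$. The color and weight are those of $o'$.

▶ **Lemma 5.** *Let $o$ have weight $w$.*

1. *If $D$ and $J$ are solvable, then so is $D[o\leftarrow J]$.*
2. *Let $D$ be $(a,b)$-blocked. Suppose that $o$ is red and $J$ is $(w,b)$-blocked, or that $o$ is blue and $J$ is $(a,w)$-blocked. Then $D[o\leftarrow J]$ is $(a,b)$-blocked.*

**Proof.** The signed horizontal distances that occur between two stretched routes are exactly those that occurred before stretching. So stretching preserves both disjointness and crossing. Next, a stretched route lies within $O(\varepsilon)$ of $o$ and contains a small horizontal translate of $o$. Among the routes of the other trains of $D$, it therefore avoids those that avoid $o$ and crosses those that cross $o$. The same holds for a copy of $o'$ with respect to $o'$.

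(1) Take a clean selection of $D$. If it uses $o'\ne o$ for $u$, let every train of $J$ use its copy of $o'$. These copies have distinct offsets, so they are pairwise disjoint.

If it uses $o$, take the stretched and short routes of a clean selection of $J$. The short routes are close to $z$, and in a grounded diagram no route of another train contains $z$. In both cases the new selection is clean.

(2) Take a selection of $D[o\leftarrow J]$. If it contains a copy of some $o'$, regard this copy as the choice of $o'$ for $u$. This gives a selection of $D$, and the pairwise crossing routes it must contain carry over.

Otherwise, the trains of $J$ use a selection of $J$. If this contains pairwise crossing short routes that reach the threshold of their color, we are done. If not, it contains a set $X$ of pairwise crossing stretched routes of weight at least $w$. Choose $o$ for $u$, and let $Y$ be the pairwise crossing set guaranteed in this selection of $D$. If $o\notin Y$, then $Y$ is as required. If $o\in Y$, then $(Y\setminus\{o\})\cup X$ is. ◀

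▶ **Lemma 6.** *Let $a\ge3$, and let $D$ have at most $N$ trains. Suppose each of them either has at most $m$ routes, all of weight 1, or is as in Lemma 4(2). For $2\le w<a$, let $F_w$ be an unweighted diagram of the same kind as $D$, with at most $N^{2w-3}$ trains and at most $m(w-1)$ routes per train. Repeatedly substitute $F_w$ for a route of weight $w\ge2$. This ends in an unweighted diagram with at most $N^{2a-3}$ trains and at most $m(a-1)$ routes per train.*

**Proof.** Consider a train with weights $w+w'=a+1$. The first substitution replaces it by the trains of $F_w$, each carrying one copy of the route of weight $w'$. Each of these trains is then replaced by the trains of $F_{w'}$. We obtain at most $N^{2w-3}N^{2w'-3}=N^{2a-4}$ trains. Each has at most $m(w-1)+m(w'-1)=m(a-1)$ routes, all of weight 1. Summing over the trains of $D$ gives the claim. ◀

## 3 R-VDP-Any: One round suffices

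In this section we prove the gap of one round versus $c$. We then show that the size of the reduction gives the right threshold for quasi-polynomial algorithms.

### 3.1 The gap

Since the roots may leave the $x$-axis, the two colors can be placed side by side.

▶ **Lemma 7.** *A grounded diagram can be unfolded into a red diagram with the same trains, numbers of routes and weights. Solvability and being $(a,a)$-blocked are preserved.*

**Proof.** Translate the diagram into the half-plane $x>0$. Move each root $(x,0)$ to $(0,-x)$, and prepend the segment between these points to all routes of its train. These segments are parallel and pairwise disjoint. Now reflect the blue routes in the $y$-axis and color them red.

Disjointness and crossing within each former color are unchanged. Routes of different former colors lie on opposite sides of the $y$-axis and touch it only at their roots. They are thus disjoint if they belong to different trains. ◀

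▶ **Theorem 8.** *Given a planar formula $\phi$ and $c\ge2$, one can compute in time $(c|\phi|)^{O(c)}$ an instance of R-VDP-Any with $p\le3(c-1)$ such that:*

- *if $\phi$ is satisfiable, then $\mathrm{opt}=1$;*
- *otherwise, every choice of paths contains $c$ pairwise intersecting paths.*

*In particular, for every fixed $p\ge3$ it is NP-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}\ge\lfloor p/3\rfloor+1$.*

**Proof.** Let $B$ be the diagram of Lemma 2, let $k_B$ be its number of trains, and put $N=2ck_B$. For $a=2,\dots,c$ we construct an unweighted red diagram $F_a$ with at most $N^{2a-3}$ trains and at most $3(a-1)$ routes per train. It is solvable if $\phi$ is satisfiable, and $(a,a)$-blocked otherwise.

Let $F_2$ be the unfolding of $B$. For $a\ge3$, give every route of $B$ weight $\lceil a/2\rceil$. If $\phi$ is unsatisfiable, the result is $(a,a)$-blocked. Apply Lemma 4, unfold, and substitute $F_2,\dots,F_{a-1}$ as in Lemma 6 with $m=3$. Call the result $F_a$.

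Lemma 6 gives the size bounds. The blue threshold is irrelevant in a red diagram, so Lemma 5 applies to every substitution and gives the other two properties. Finally, apply Lemma 1 to $F_c$. ◀

▶ **Remark.** Unless P = NP, the two alternatives of Theorem 8 can be NP-hard to distinguish only if $p\ge c$, so the bound on $p$ is optimal up to a factor 3. To see this for fixed $p$, use the linear program of [3] with the constraint that any $p+1$ pairwise intersecting paths have total value at most 1. It is feasible if $\mathrm{opt}=1$. Choosing for each train a path of value at least $1/p$ avoids $p+1$ pairwise intersecting paths.

### 3.2 The threshold for quasi-polynomial time

We use Theorem 1 of [14]. Given $M$ connected subgraphs of an $n$-vertex planar graph, it finds a pairwise disjoint subfamily of size within a factor $1+\varepsilon$ of the maximum, in time $2^{\mathrm{poly}(1/\varepsilon,\log M)}n^{O(1)}$. The usual greedy repetition gives the following.

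▶ **Lemma 9.** *For every $c\ge1$, an instance with $\mathrm{opt}=1$ can be scheduled in at most $c$ rounds in time $2^{(k^{1/c}\log|I|)^{O(1)}}$.*

**Proof.** Put $\varepsilon=1/\lceil k^{1/c}\rceil$. In each round, apply the scheme to all paths of the remaining trains. Paths of the same train intersect, so each train is served at most once. All remaining trains fit into one round, so less than an $\varepsilon$ fraction of them is left over. After $c$ rounds, fewer than $\varepsilon^ck\le1$ trains remain. ◀

▶ **Theorem 10.** *Consider instances of R-VDP-Any with $\mathrm{opt}=1$ and unrestricted $p$.*

1. *For every fixed $\eta>0$, they can be scheduled in $\lceil\eta\log k/\log\log k\rceil$ rounds in quasi-polynomial time.*
2. *Under ETH, they cannot be scheduled in $o(\log k/\log\log k)$ rounds in quasi-polynomial time.*
3. *Under ETH, there is $\gamma>0$ such that for no fixed $c$ can they be scheduled in $c$ rounds in time $2^{k^{\gamma/c}}|I|^{O(1)}$.*

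**Proof.** Part 1 follows from Lemma 9, since here $k^{1/c}\le(\log k)^{1/\eta}$.

For the lower bounds, take a 3SAT formula with $n$ variables and make it planar. There is an integer constant $A$ such that, for $2\le c\le n$, the reduction of Theorem 8 takes time at most $n^{Ac}$. Add isolated trains, each with a single edge as its path, until $k=n^{Ac}$. Then $|I|=k^{O(1)}$. A schedule with fewer than $c$ rounds exists only if the formula is satisfiable. We run the supposed algorithm up to its time bound and check whether it returns such a schedule.

For part 2, let the algorithm take time $2^{(\log|I|)^d}$ with $d\ge1$, and choose $c=\lceil n^{1/(2d)}\rceil$. Then $\log k=Ac\log n$ and $\log\log k\ge\log c\ge(\log n)/(2d)$, so

$$\frac{\log k}{\log\log k}\le 2dAc.$$

For large $n$, the algorithm thus uses fewer than $c$ rounds whenever the formula is satisfiable. This decides 3SAT in time $2^{O((c\log n)^d)}=2^{o(n)}$.

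For part 3, apply the reduction with gap $c+1$, so that $k\le n^{2Ac}$. With $\gamma=1/(4A)$ we would decide 3SAT in time $2^{\sqrt n}n^{O(1)}$. ◀

## 4 R-VDP-Out: Two rounds suffice

With terminals on the outer face, one-round instances can be solved in polynomial time [9]. In this section we show that two-round instances already have an unbounded gap.

Unfolding is no longer available, and a substitution enlarges only crossing sets of the color of the replaced route. We therefore raise the two thresholds one after the other. The first step must keep the number of routes per train constant.

▶ **Lemma 11.** *Let $B$ be the diagram of Lemma 2, with $k_B$ trains. For every $j\ge1$ one can compute in time $|\phi|^{O(j)}$ an unweighted grounded diagram $K_j$ with at most $(2k_B)^j$ trains and at most four routes per train. It is solvable if $\phi$ is satisfiable, and $(2,2^j)$-blocked otherwise.*

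**Proof.** We also maintain that a train with a blue route has exactly one other route, which is red. Let $K_1=B$.

Given $K_j$, assign weight 2 to its blue routes. If $\phi$ is unsatisfiable, the result is $(2,2^{j+1})$-blocked. Substitute $B$ for each route of weight 2. Lemma 5 applies, because $B$ is solvable in the satisfiable case and $(2,2)$-blocked in the other.

Every affected train is replaced by the $k_B$ trains of $B$, each with one additional red route. So every train now has at most four routes, of which at most one is blue.

Finally, apply a relay with trigger and stub of weight 1 to every blue route. By Lemma 3 this preserves both properties. It at most doubles the number of trains, and each blue route again shares its train with a single red route. The result is $K_{j+1}$. ◀

▶ **Theorem 12.** *Given a planar formula $\phi$ and $c\ge3$, one can compute in time $|\phi|^{O(c\log c)}$ an instance of R-VDP-Out with $p\le4(c-1)$ such that:*

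- *if $\phi$ is satisfiable, then $\mathrm{opt}\le2$;*
- *otherwise, every choice of paths contains $c$ pairwise intersecting paths.*

*In particular, for every fixed $p\ge8$ it is NP-hard to distinguish $\mathrm{opt}\le2$ from $\mathrm{opt}\ge\lfloor p/4\rfloor+1$.*

**Proof.** Let $j=\lceil\log_2c\rceil$ and $N=2c(2k_B)^j=|\phi|^{O(\log c)}$. For $a=2,\dots,c$ we construct an unweighted grounded diagram $F_a$ with at most $N^{2a-3}$ trains and at most $4(a-1)$ routes per train. It is solvable if $\phi$ is satisfiable, and $(a,c)$-blocked otherwise.

Let $F_2=K_j$. For $a\ge3$, give the red routes of $K_j$ weight $\lceil a/2\rceil$. If $\phi$ is unsatisfiable, the result is $(a,c)$-blocked. Apply Lemma 4. All routes of weight at least 2 are then red.

Substitute $F_2,\dots,F_{a-1}$ as in Lemma 6 with $m=4$, and call the result $F_a$. Each red route of weight $w\ge2$ is replaced by a diagram that is solvable in the satisfiable case and $(w,c)$-blocked in the other. Lemmas 5 and 6 therefore give the required properties. Finally, apply Lemma 1 to $F_c$. ◀

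▶ **Corollary 13.** *Instances of R-VDP-Out with $\mathrm{opt}\le2$ and unrestricted $p$ can be scheduled in $O(\log k/\log\log k)$ rounds in quasi-polynomial time. Under ETH, they cannot be scheduled in $o(\log k/(\log\log k)^2)$ rounds in quasi-polynomial time.*

**Proof.** Extend the paths of each train to two private pendant terminals in the outer face. Draw the graph in a disk with these terminals on the boundary, and glue the disk to its mirror image. Let each train use its paths in either half. The new instance is planar and has optimum 1, and each of its rounds yields at most two rounds of the original instance. Now apply Theorem 10(1).

For the lower bound, repeat the proof of Theorem 10(2) with Theorem 12, padding to $k=n^{Ac\lceil\log_2 c\rceil}$. For $c=\lceil n^{1/(2d)}\rceil$ we get $\log k=O(c\log^2n)$ and $\log\log k\ge(\log n)/(2d)$. Hence $\log k/(\log\log k)^2=O(c)$, while the running time is $2^{O((c\log^2n)^d)}=2^{o(n)}$. ◀

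## 5 R-VDP-Sort: The number of rounds as a parameter

For R-VDP-Sep, the relation "belongs to an earlier train and is disjoint from" is a partial order on the paths [3]. One can therefore process the trains in order and remember only the last path of each round. This decides $\mathrm{opt}\le r$ in time $(kp+1)^r|I|^{O(1)}$, so every constant optimum is easy.

In this section we show that the dependence of the exponent on $r$ is needed even to beat the $p$-approximation by more than a factor 2, unless FPT = W[2]. We use the representation of partial orders by curves from [6].

▶ **Lemma 14.** *Let trains $1,\dots,k$ have disjoint nonempty sets of abstract routes. Let $\prec$ be a partial order on the routes in which $q\prec q'$ implies that $q$ belongs to an earlier train than $q'$. One can compute in polynomial time an instance of R-VDP-Sort with one path per route, in which two paths are disjoint exactly if their routes are comparable.*

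**Proof.** For each incomparable pair, choose two linear extensions that order the pair differently. List each extension from top to bottom on its own vertical line. Add a leftmost line carrying $s_1,\dots,s_k$ and a rightmost line carrying $t_1,\dots,t_k$, both from top to bottom. Draw each route from its $s_i$ to its $t_i$ through its positions on the lines.

Comparable routes keep their strict order throughout, and incomparable routes cross. Add a rectangular frame through the terminals, and place vertices at all bends and intersections. ◀

▶ **Theorem 15.** *Fix $p\ge3$ and $0<\varepsilon<1$. Unless FPT = W[2], no algorithm with running time $f(r)|I|^{O(1)}$, for a computable $f$, distinguishes $\mathrm{opt}\le r$ from $\mathrm{opt}>(\lceil p/2\rceil-\varepsilon)r$ on instances of R-VDP-Sort with at most $p$ paths per train.*

**Proof.** Lin, Ren, Sun and Wang [12] prove the following for every constant $C$. Given a set system $(U,\mathcal S)$ and a parameter $\kappa$, it is W[2]-hard to distinguish whether there is a cover with at most $\kappa$ sets or every cover has more than $C\kappa$ sets. We may assume that every element lies in some set.

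We use two types of abstract routes, *tracks* and *markers*. Each marker is labeled with a set of $\mathcal S$. Markers with equal labels in different trains are ordered as their trains are. Markers are comparable to nothing else.

We define sequences of trains $H_1,H_2,\dots$, each with an order on its tracks. $H_1$ is one train with one track. $H_{m+1}$ has one *section* for each element of $U$. The sections follow each other, and all tracks of an earlier section precede all tracks of a later one.

Let $S_1,\dots,S_d$ be the sets containing an element $e$. The section of $e$ consists of blocks $0,\dots,d+1$.

- Blocks $0,\dots,d$ are copies of $H_m$. Their tracks are called *old*.
- For $1\le j\le d$, every train of block $j$ also receives one *new* track and one marker labeled $S_j$.
- Block $d+1$ is a single train whose only route is a new track.

Within the section, old tracks of the same block are ordered as in $H_m$, and old tracks of different blocks are ordered by block. The new tracks form a chain in the order of their trains. An old track of block $j$ precedes the new tracks of blocks $j+2$ and later. There are no other relations, and the resulting relation is transitive.

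$H_m$ has at most $2m-1$ routes per train and at most $(|U|(|\mathcal S|+2))^{m-1}$ trains. We prove two claims by induction on $m$. Both are clear for $m=1$.

(a) *For every cover $\mathcal C$, there is a selection of $H_m$ whose tracks form a chain and whose markers have labels in $\mathcal C$.*

In each section of $H_{m+1}$, pick $j$ with $S_j\in\mathcal C$. Use the inductive selection in the blocks before $j$, the added markers in block $j$, and the new tracks after it. The selected old tracks lie in blocks up to $j-1$ and the new ones in blocks from $j+1$ on, so together they form a chain.

(b) *If the labels of the markers in a selection of $H_m$ do not cover $U$, then the selection contains $m$ pairwise incomparable tracks.*

Let $e$ be uncovered, and consider its section in $H_{m+1}$. None of the added markers is selected there. Let $j+1$ be the first block in which a new track is selected, so $0\le j\le d$. Block $j$ then uses only routes of its copy of $H_m$. By induction, it contains $m$ pairwise incomparable old tracks. The new track selected in block $j+1$ is incomparable to all of them.

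Now let $m=\lceil p/2\rceil$, so that $2m-1\le p$. Fix an integer $M>m/\varepsilon$, and put $C=mM$ and $r=(M+1)\kappa$. Concatenate $M\kappa$ copies of $H_m$. Tracks of different copies are incomparable, while the rule for markers applies across all copies. Apply Lemma 14. The construction takes polynomial time.

If there is a cover with at most $\kappa$ sets, then by (a) one round per copy and one round per set of the cover suffice. Hence $\mathrm{opt}\le r$.

Suppose instead that every cover has more than $mM\kappa$ sets, and take any selection. If its labels cover $U$, it contains more than $mM\kappa$ pairwise incomparable markers. If they do not, then by (b) it contains $mM\kappa$ pairwise incomparable tracks. In both cases

$$\mathrm{opt}\ \ge\ mM\kappa\ =\ \Big(m-\frac m{M+1}\Big)r\ >\ (m-\varepsilon)r.$$

This proves the theorem. ◀
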